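\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\integers}{\mathbb{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\floor}[1]{\lfloor#1\rfloor}

\title{One Pass per Layer Suffices to Make a ReLU Network Narrow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{vardi2022width} that a ReLU network of width $n$ and depth $L$ on $\reals^d$ can be approximated by a network of width $O(d)$ with $\tilde{O}(n^2L^2)$ parameters. We pack the pre-activations of a layer into one number by a linear map. A column of the weight matrix then becomes a single weight, and a layer is simulated by one loop of three assignments. The argument also gives a stronger result. The depth drops from $\tilde{O}(n^2L^2)$ to $\tilde{O}(nL^2)$, and the input distribution may be arbitrary. For distributions with bounded density, all weights can be bounded by $2$ at the cost of a constant factor and $\tilde{O}(d)$ further layers.
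\end{abstract}

\section{Introduction}

A neural network can be made more expressive by adding layers or by widening them, and one would like to know the rate of exchange between the two. In one direction the rate is very poor: there are functions for which removing layers forces an exponential growth in width \citep{eldan2016power,telgarsky2016benefits}. \citet{lu2017expressive} asked about the other direction:
\begin{quote}
\emph{How many layers does a narrow network need in order to imitate a given wide one?}
\end{quote}

\citet{vardi2022width} showed that polynomially many are enough. For a target of width $n$ and depth $L$ with $d$ inputs, they built an approximating network of width $O(d)$ whose depth and number of parameters are $\tilde{O}(n^2L^2)$. Their network keeps the outputs of a layer in the binary expansion of one number. It reads this expansion bit by bit for each neuron of the next layer, and then makes another pass to shorten the results.

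In this paper we give a simpler proof, which also saves a factor of $n$ in the depth:

\begin{theorem}[Informal]
Fix a ReLU network $\Ncal_0$ of width $n$ and depth $L$, any distribution on a bounded subset of $\reals^d$, and $\epsilon,\delta>0$. Some ReLU network of width $O(d)$ and depth $\tilde{O}(nL^2)$, with $\tilde{O}(nL^2+d^2L)$ parameters, is within $\epsilon$ of $\Ncal_0$ with probability greater than $1-\delta$.
\end{theorem}

The formal statement is Thm.~\ref{thm:main}. The idea is to multiply a matrix and a vector by columns rather than by rows. Writing a vector as the digits of a number is a linear operation. Hence, once the output of a neuron is known, one multiplication by a constant delivers it to \emph{all} the neurons of the next layer, and it can be forgotten. Apart from this observation, the proof needs only a formula for the floor function and a routine estimate of rounding errors. It uses no outside results.

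\subsection*{Related Work}

\paragraph{Wide versus narrow networks.}
The closest work is \citet{vardi2022width}, whose results we cite by their arXiv numbers. We keep three of its ideas: rounding the target to fixed precision, storing a layer in one number, and reading that number with the triangle function of \citet{telgarsky2016benefits}. We know of no other proof of its main theorem. Recently, \citet{stier2026trading} gave an exact width--depth tradeoff for targets with one hidden layer. In that case the hidden neurons need not be stored, because they all feed a running sum.

\paragraph{Computing with packed numbers.}
Performing many arithmetic operations at once on the digits of a long number is a classical device, known as Kronecker substitution. See \citet{dumas2008kronecker} for its use in computer algebra, and \citet{lingas2014vector} for matrix multiplication with a unit-cost floor function. Our contribution is to apply it to this problem. Keeping a stack in a single neuron, with gaps that allow a continuous function to read the top digit, goes back to \citet{siegelmann1995computational}. A recent use in narrow networks is \citet{bournez2026fractal}.

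\paragraph{The floor function.}
It is well known that deep ReLU networks compute step functions efficiently outside a small set (e.g. \citealp{lu2021deep}), a fact closely related to the bit extraction of \citet{bartlett1998almost}. Our Lemma~\ref{lem:floor} is a variant of this fact. Like the bit extractors of \citet{safran2017depth} and \citet{vardi2022width}, it uses a shifted triangle wave to tell which half of a period a point lies in.

\section{Preliminaries}

We write $\floor{t}$ for the floor of $t\in\reals$, $\{t\}=t-\floor{t}$ for its fractional part, and $\sigma(t)=\max\{0,t\}$ for the ReLU. These act entrywise on vectors and matrices. The norm $\norm{\cdot}$ is the maximum norm, and logarithms are in base $2$. Constants in $O(\cdot)$ are absolute, and $\tilde{O}(\cdot)$ also suppresses logarithmic factors.

\subsubsection*{Neural Networks}

Our model is that of \citet{vardi2022width}. On input $\bh^{(0)}=\bx\in\reals^d$, a network of \emph{depth} $L$ computes
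\[
\bh^{(\ell)}=\sigma\big(W^{(\ell)}\bh^{(\ell-1)}+\bb^{(\ell)}\big)\qquad(1\le \ell<L)
\]
and returns the scalar $W^{(L)}\bh^{(L-1)}+\bb^{(L)}$. Its \emph{width} $n$ is the largest dimension among $\bh^{(0)},\dots,\bh^{(L-1)}$, so $d\le n$. Every entry of every $W^{(\ell)}$ and $\bb^{(\ell)}$ is called a \emph{weight} and counts as a \emph{parameter}, even if it is zero.

When networks are composed, consecutive affine maps merge into one, so affine operations cost neither depth nor width. A real number $v=\sigma(v)-\sigma(-v)$ can be carried through a layer by two neurons.

\section{Wide Networks Can Be Simulated Column by Column}\label{sec:main}

We now state the main result.

\begin{theorem}\label{thm:main}
Let $A,B$ be positive integers, $0<\epsilon\le\frac12$ and $\delta>0$. Suppose that $\Ncal_0:[-A,A]^d\to\reals$ is a network of width $n$ and depth $L$ whose weights lie in $[-B,B]$, and put $\Lambda=\log(ABn\epsilon^{-1})$. For every probability distribution $\Dcal$ on $[-A,A]^d$ there is a network $\Ncal$ of width at most $\max\{5d,9\}$ and depth $O(nL^2\Lambda)$, with $O\big((nL^2+d^2L)\Lambda\big)$ parameters, such that
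\[
\Pr_{\bx\sim\Dcal}\big[\,|\Ncal(\bx)-\Ncal_0(\bx)|\le\epsilon\,\big]>1-\delta~.
\]
\end{theorem}

Appendix~\ref{app:main} contains the complete proof. Since $d\le n$, the theorem implies Thm.~3.1 of \citet{vardi2022width}, which assumes a bounded density and gives width $\max\{5d,10\}$ with $O(n^2L^2\Lambda)$ layers and parameters. The condition $\epsilon\le\frac12$ only serves to keep $\Lambda\ge1$; for larger $\epsilon$, use the network for $\epsilon=\frac12$.

\subsection{Proof Intuition}

After scaling by a large integer $S$ and rounding, the target becomes a computation on bounded integers. A layer takes a vector $\bz$ of pre-activations to the next one, $W\bq+\bb$, where $\bq=\sigma(\floor{\bz/S})$.

\subsubsection*{Writing a Layer}

We represent $\bz$ by the number $E(\bz)=z_1+z_2/M+z_3/M^2+\cdots$, where $M$ is a large base and the digits $z_i$ may be negative. The map $E$ is linear. Thus, if $\bw_j$ is the $j$-th column of $W$, then
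\begin{equation}\label{eq:linear}
E(W\bq+\bb)=E(\bb)+\sum_j q_j\,E(\bw_j)~.
\end{equation}
The numbers $E(\bb)$ and $E(\bw_j)$ do not depend on the input, so they can serve as weights. The whole next layer is therefore one running sum, in which each $q_j$ is used once.

\subsubsection*{Reading a Layer}

The digit $z_1$ is the integer nearest to $E(\bz)$. Subtracting it and multiplying by $M$ brings $z_2$ to the front, and so on. Hence a subnetwork for the floor function does all the remaining work: it reads $z_j$, it rounds $z_j/S$, and it rounds the input. Being continuous, this subnetwork must err somewhere, and ours errs just below the integers. Only the rounding of the input can meet this region, which is where $\delta$ comes from.

\subsection{On the Savings in the Construction}

The earlier proof simulates a layer by three nested loops, over output neurons, input neurons and bits. It has separate bit extraction routines for the input, for a neuron and for rescaling \citep[Lemmas A.1--A.5]{vardi2022width}. Here Eq.~(\ref{eq:linear}) removes the loop over output neurons, together with the step that packs their results. Rescaling happens as a digit is read, so it needs no pass of its own. Signed digits remove the separate sums for positive and negative weights, and they let one induction treat the first layer like all the others. No position in a binary string is ever tracked.

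When $n$ is large compared to $d$, $L$ and $\Lambda$, our network has fewer parameters than a dense $n\times n$ layer. This is possible because the weight $E(\bw_j)$ holds an entire column, in $O(nL\Lambda)$ bits. The earlier construction also allows $\tilde{O}(nL)$ bits per weight \citep[Remark~3.3]{vardi2022width}.

\subsection{Keeping the Weights Small}\label{subsec:weights}

Few layers of our network have large weights, so these weights are cheap to remove.

\begin{corollary}\label{cor:weights}
In Thm.~\ref{thm:main}, suppose that $\delta\le1$ and that $\Dcal$ has a density bounded by $\beta$. Put $\Gamma=2d\beta(2A)^d/\delta$. Then the theorem holds with all weights of $\Ncal$ in $[-2\Gamma,2\Gamma]$. With $O(\log\Gamma)$ more layers and $O(d^2\log\Gamma)$ more parameters, it holds with all weights in $[-2,2]$.
\end{corollary}

The proof is in Appendix~\ref{app:weights}. The first claim implies the weight bound $O(2^{6Ln}dnAB\Gamma/\epsilon)$ that \citet[Thm.~A.6]{vardi2022width} add when restating their theorem. The second gives $\tilde{O}(nL^2+d^2L+d^3)$ parameters, in place of the $\tilde{O}(n^3L^3)$ of their Corollary~3.2. This answers their question of whether that bound can be improved.

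\section{Discussion}

We showed that a narrow network can simulate a wide one by visiting each neuron once, rather than each connection. This shortens the proof of the main theorem of \citet{vardi2022width} and improves its bounds. We did not revisit their separate results on width $d+2$ and on exact representation. As in their work, the second factor of $L$ in the depth comes from the worst-case precision of $O(L\Lambda)$ bits per neuron, and we do not know whether it is necessary.

\appendix

\section{Proofs from Sec.~\ref{sec:main}}\label{app:main}

Throughout, we fix
\[
K=4nB,\qquad S=\lceil AK^L/\epsilon\rceil\ge8,\qquad M=4S^3,\qquad E(z_1,\dots,z_k)=\sum_{i=1}^k z_iM^{1-i}~.
\]
Note that $\log M=O(L\Lambda)$.

\subsection{Computing the floor function}

\begin{lemma}\label{lem:floor}
For every $0<\eta\le\frac12$ there is a network $G_\eta:\reals\to\reals$ of width $5$ and depth $O(\log M)$ such that $G_\eta(t)=\floor{t}$ whenever $|t|\le M$ and $\{t\}\le1-\eta$.
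\end{lemma}

\begin{proof}
Let $T(t)$ be the distance from $t$ to the nearest integer. For $t$ as in the statement, put $s=\{t\}$, $a=T(t)$ and $y=\big(T(t+\frac34)-\frac14\big)/\eta$. We claim that
\begin{equation}\label{eq:floor}
s=a+\sigma(y)-\sigma\big(y-(1-2a)\big)~.
\end{equation}
Note that $1-2a\ge0$. If $s\le\frac12$, then $a=s$ and $y\le0$, so both ReLUs vanish. If $\frac12<s\le1-\eta$, then $a=1-s$ and $y=\min\{s-\frac12,\,1-s\}/\eta\ge2s-1=1-2a$, so the right-hand side is $a+(1-2a)=s$.

It remains to compute the two values of $T$. Let $t'=t+M\in[0,2M]$ and $m=\lceil\log(8M)\rceil$. The numbers $2^{-m}t'$ and $2^{-m}(t'+\frac34)$ lie in $[0,\frac12]$, where $T$ is the identity. For every real $r$,
\begin{equation}\label{eq:fold}
T(2r)=\tfrac12-2\sigma\big(T(r)-\tfrac14\big)-2\sigma\big(\tfrac14-T(r)\big)~.
\end{equation}
Hence $m$ layers of four neurons yield $T(t')=T(t)$ and $T(t'+\frac34)=T(t+\frac34)$, while a fifth neuron carries $t'=\sigma(t')$. One more layer holds $t'$, $a$ and the two ReLUs of Eq.~(\ref{eq:floor}). The output $t'-M-s=\floor{t}$ is an affine function of these.
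\end{proof}

\subsection{Simulating a layer}

\begin{lemma}\label{lem:layer}
For every $W\in\reals^{k'\times k}$ and $\bb\in\reals^{k'}$ there is a network $F:\reals\to\reals$ of width $9$ and depth $O(k\log M)$ such that, for all $\bz\in\integers^k$ with $\norm{\bz}\le S^3$,
\[
F(E(\bz))=E\big(W\sigma(\floor{\bz/S})+\bb\big)~.
\]
\end{lemma}

\begin{proof}
Let $\bw_1,\dots,\bw_k$ be the columns of $W$, and let $G=G_{1/S}$. The network starts from its input $u=E(\bz)$ and the constant $v=E(\bb)$. For $j=1,\dots,k$ it performs
\begin{equation}\label{eq:loop}
r\leftarrow G\big(u+\tfrac12\big),\qquad u\leftarrow M(u-r),\qquad v\leftarrow v+E(\bw_j)\cdot\sigma\big(G(r/S)\big),
\end{equation}
and then it returns $v$. Each round has depth $O(\log M)$. It uses five neurons per layer for $G$, and four to carry $u$ and $v$.

Suppose that round $j$ starts with $u=E(z_j,\dots,z_k)$, as round $1$ does. Then $|u-z_j|\le S^3/(M-1)\le\frac13$. So $u+\frac12\in[-M,M]$ has floor $z_j$ and fractional part at most $\frac56\le1-1/S$. By Lemma~\ref{lem:floor} we get $r=z_j$, and the round ends with $u=E(z_{j+1},\dots,z_k)$. Since $z_j$ is an integer, we also have $\{z_j/S\}\le1-1/S$, and so $G(r/S)=\floor{z_j/S}$. The output is thus $E(\bb)+\sum_j\sigma(\floor{z_j/S})E(\bw_j)$, which is the required value by Eq.~(\ref{eq:linear}).
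\end{proof}

\subsection{Rounding the target network}

Let $W^{(\ell)},\bb^{(\ell)}$ be the weights of $\Ncal_0$, and let $\bh^{(\ell)}$ be its layers on input $\bx\in[-A,A]^d$. Put $\tilde W^{(\ell)}=\floor{SW^{(\ell)}}$ and $\tilde\bb^{(\ell)}=\floor{S^2\bb^{(\ell)}}$, and define the integer vectors
\[
\bq^{(0)}=\floor{S\bx},\qquad
\bz^{(\ell)}=\tilde W^{(\ell)}\bq^{(\ell-1)}+\tilde\bb^{(\ell)},\qquad
\bq^{(\ell)}=\sigma\big(\floor{\bz^{(\ell)}/S}\big)~.
\]
The last pre-activation is a scalar, which we write as $z^{(L)}$.

\begin{lemma}\label{lem:round}
We have $\norm{\bz^{(\ell)}}\le S^3$ for $1\le\ell\le L$, and $|z^{(L)}/S^2-\Ncal_0(\bx)|\le\epsilon$.
\end{lemma}

\begin{proof}
We show by induction that $\norm{\bq^{(\ell)}}\le SAK^\ell$ and $\norm{\bq^{(\ell)}-S\bh^{(\ell)}}\le AK^\ell$ for $0\le\ell<L$. This holds for $\ell=0$, as $SA$ is an integer. Let $1\le\ell\le L$ and assume it for $\ell-1$. Write $\alpha=AK^{\ell-1}$, $\bq=\bq^{(\ell-1)}$ and $\bh=\bh^{(\ell-1)}$, and drop the superscript $(\ell)$. The entries of $\tilde W$ and $\tilde\bb$ are bounded by $SB$ and $S^2B$, so
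\[
\norm{\bz}\le n\cdot SB\cdot S\alpha+S^2B\le S^2K\alpha\le S^3~.
\]
Moreover,
\begin{align*}
\norm{\bz/S-S(W\bh+\bb)}&=\norm{(\tilde W/S-W)\bq+W(\bq-S\bh)+(\tilde\bb/S-S\bb)}\\
&\le n\alpha+nB\alpha+1\le K\alpha-1~.
\end{align*}
For $\ell<L$, the first estimate gives $\norm{\bq^{(\ell)}}\le\norm{\bz}/S\le SK\alpha$. The second gives $\norm{\bq^{(\ell)}-S\bh^{(\ell)}}\le K\alpha$, because the floor moves each entry by at most $1$, and $\sigma$ is $1$-Lipschitz and positively homogeneous. For $\ell=L$, dividing the second estimate by $S$ gives $|z^{(L)}/S^2-\Ncal_0(\bx)|\le AK^L/S\le\epsilon$.
\end{proof}

\subsection{Simulating the whole network}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Let $C_\eta$ be the set of $\bx\in[-A,A]^d$ such that $\{Sx_j\}>1-\eta$ for some $j$. As $\eta\downarrow0$ these sets decrease to the empty set, so we can fix $0<\eta\le\frac12$ with $\Dcal(C_\eta)<\delta$.

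Let $\tilde\bw_1,\dots,\tilde\bw_d$ be the columns of $\tilde W^{(1)}$. Using $d$ parallel copies of $G_\eta$, define
\[
F_1(\bx)=E\big(\tilde\bb^{(1)}\big)+\sum_{j=1}^dE(\tilde\bw_j)\cdot G_\eta(Sx_j)~.
\]
For $2\le\ell\le L$, let $F_\ell$ be the network of Lemma~\ref{lem:layer} for $\tilde W^{(\ell)}$ and $\tilde\bb^{(\ell)}$. We take
\[
\Ncal=S^{-2}\cdot F_L\circ\cdots\circ F_1~.
\]

Let $\bx\in[-A,A]^d\setminus C_\eta$. Since $|Sx_j|\le M$, Lemma~\ref{lem:floor} and Eq.~(\ref{eq:linear}) give $F_1(\bx)=E(\bz^{(1)})$. By Lemmas~\ref{lem:layer} and~\ref{lem:round}, each later $F_\ell$ maps $E(\bz^{(\ell-1)})$ to $E(\bz^{(\ell)})$. As $E$ is the identity on scalars, $\Ncal(\bx)=z^{(L)}/S^2$, which is within $\epsilon$ of $\Ncal_0(\bx)$.

The network consists of $O(\log M)$ layers of width at most $5d$, followed by $O(nL\log M)$ layers of width at most $9$. It therefore has $O\big((d^2+nL)\log M\big)$ parameters. Substituting $\log M=O(L\Lambda)$ gives the stated bounds.
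\end{proof}

\section{Proofs from Subsection~\ref{subsec:weights}}\label{app:weights}

\begin{proof}[Proof of Corollary~\ref{cor:weights}]
A density integrates to $1$, so $\beta(2A)^d\ge1$ and $\Gamma\ge2$. Each $Sx_j$ ranges over a whole number of unit intervals, so $C_\eta$ has volume at most $d\eta(2A)^d$. We may therefore take $\eta=1/\Gamma$ in the construction above, which gives $\Dcal(C_\eta)\le\delta/2$. We also carry the output through one extra layer of two neurons, so that the output weights are $\pm1$. The hidden layers are then of three kinds.
\begin{enumerate}
\item Layers $2,\dots,m$ of a floor subnetwork, together with the neurons that carry other values past them. By Eq.~(\ref{eq:fold}), their weights are bounded by $2$.
\item The last hidden layer of $F_1$, which is the only one that depends on $\eta$. By Eqs.~(\ref{eq:floor}) and~(\ref{eq:fold}), its weights are bounded by $\max\{2/\eta,4\}=2\Gamma$.
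\item The rest: the first layer of $F_1$, of width $5d$, and $O(nL)$ layers of width at most $9$, since each round of Eq.~(\ref{eq:loop}) contributes $O(1)$ of them. The packed columns and biases are bounded by $2S^2B\le M$. Thus each of these layers merges $O(1)$ affine maps whose dimensions and coefficients are $O(M)$, and its weights are bounded by $M^{O(1)}$.
\end{enumerate}
Consider a layer $\bh\mapsto\sigma(W\bh+\bb)$ with weights bounded by $2^p$, where $p$ is a positive integer. It computes the same function as $\bh\mapsto\sigma(2^{-p}W\bh+2^{-p}\bb)$ followed by $p$ copies of $\bh\mapsto\sigma(2\bh)$. This replacement preserves the width and uses weights bounded by $2$. Applying it to the layers of the third kind adds $O(nL\log M)$ layers and $O\big((d^2+nL)\log M\big)$ parameters, which proves the first claim. Applying it also to the layer of the second kind adds $O(\log\Gamma)$ layers of width at most $5d$, which proves the second.
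\end{proof}

\end{document}
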